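# How Large a Prize Rules Out Procrastination?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saraf, Karlin and Morgenstern showed that when naive present-biased agents race through a task graph with a dominant path, a small prize creates an equilibrium on that path. The same race can have another equilibrium in which everyone procrastinates at exponential cost. We ask what budget is needed to make every equilibrium optimal. Our designer faces $m\ge2$ agents with bias $b$, and knows only that the task takes at most $n$ steps and has a dominant path whose edges cost at most 1. She may use any monotone rule that pays according to finishing times and stays within budget in every outcome.

In units of $b-1$, creating a good equilibrium takes a budget of $m$. Making it the only one takes asymptotically $\max\{m,n\}$ with anonymous rules and $\max\{m,n/m\}$ with public rules. If the designer can send private signals, the infimum budget is $\Theta(m+\sqrt{n/m})$ when they are independent and exactly $m$ when they may be correlated. If the agents perform only $d$ rounds of iterated elimination, it is $\Theta(m+n^{1/d})$, even with correlated signals.

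## 1 Introduction

People who sincerely plan to start a task tomorrow often make the same plan again the next day. Behavioral economics attributes this to *present bias*, and Kleinberg and Oren [9] turned it into a question about graphs. A task is a directed acyclic graph. A *naive* agent walks from its source to its sink, inflating the cost of the next edge by a factor $b>1$ and expecting to act without bias afterwards. Such an agent can pay exponentially more than necessary.

Saraf, Karlin and Morgenstern [14] proposed competition as a remedy. Suppose the graph has a *dominant path*, a cheapest path that is also the unique quickest one. Then a small prize for finishing first creates an equilibrium in which all agents take it. The rule does not refer to the structure of the graph, and this matters. A designer who knew the length of the dominant path could simply pay a bonus for meeting that deadline. In a race, the opponent supplies the deadline.

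However, the opponent supplies the right deadline only if he behaves well. Consider students competing for extra credit for the first submission. If each expects the others to submit on the last day, then each can wait one more day and still plan to be first. By the time waiting would cost him the prize, the work has become too unpleasant for the prize to matter.

This paper determines what it costs to strengthen the guarantee of [14] from *some* equilibrium to *every* equilibrium. We prove lower bounds against all monotone contests based on finishing times, and we construct contests that match them.

### 1.1 Prior Work

Most work on the Kleinberg–Oren model concerns a single agent. It studies sophisticated agents [10], random biases [5], and interventions such as placing rewards, editing the graph and splitting tasks [1, 2, 7]. These interventions use knowledge of the graph.

The closest work is [14]. Its Theorem 2 and Section 3.3 show that a winner-take-all prize of $mb$ times the largest edge cost on the dominant path supports an equilibrium on that path. Its Theorem 1 shows that on the $n$-fan with growth rate $c\in(1,b)$, two agents also have an equilibrium on the longest path whenever the prize is at most $2(b-c)c^{n-1}$. Other payment rules are not considered, and the paper asks for further dimensions of competition. We know of no earlier bounds on the budget that general contests need for uniqueness in this model.

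Unwanted equilibria are a classical concern in contracting with several agents [11], and we borrow several ideas from that literature. Segal [15] and Winter [17] remove them by treating identical agents differently. Halac, Lipnowski and Rappoport [6] show that private contracts do so more cheaply, and Morris, Oyama and Takahashi [12] develop the corresponding theory of information design. Contagion along a chain of types comes from Rubinstein's email game [13]. Our lower bounds for private signals use the common prior in the spirit of Kajii and Morris [8], and one of them uses a potential in the spirit of Ui [16].

In those design problems the designer knows which action she wants, so she knows where contagion should start. Ours must be ready for nearly $n$ possible starting points, and naivety prevents one bonus from serving several of them. This is the source of the dependence on $n$ in our results.

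### 1.2 Our Model

**Tasks.** A task graph is a directed acyclic graph with nonnegative edge costs, source $s$ and sink $t$, in which every vertex lies on an $s$–$t$ path. A path $P$ has cost $c(P)$ and takes time $|P|$, its number of edges. For $n\ge3$, let $\mathcal G_n$ consist of the task graphs in which every $s$–$t$ path has at most $n$ edges and there is a dominant path $O$ whose edges cost at most 1. We always write $k=|O|$. The agents know the graph, while the designer knows only $n$, $m$ and $b$. We put $\rho=b-1$.

**Agents.** A *schedule* is a nonincreasing function $R:\{1,\dots,n\}\to\mathbb R_{\ge0}$, giving the expected payment for each finishing time. As in [14], an agent who has reached $u$ after $\tau$ steps perceives the cost of the edge $(u,v)$ as
$$b\,c(u,v)+\min_{P:\,v\to t}\big(c(P)-R(\tau+1+|P|)\big).$$
An $s$–$t$ path is a *response* to $R$ if each of its edges minimizes this quantity at its tail.

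**Contests.** A contest for $m\ge2$ agents draws a profile of signals $\theta=(\theta_1,\dots,\theta_m)$ from a commonly known distribution with finite support. Agent $i$ sees $\theta_i$ before starting and observes nothing about the others during the race. If the finishing times are $\ell=(\ell_1,\dots,\ell_m)$, he is paid $p_i(\theta,\ell)\ge0$. We require two properties, for all $\theta$ and $\ell$.

1. *Monotonicity:* $p_i$ is nonincreasing in $\ell_i$.
2. *Budget $r$:* $\sum_i p_i(\theta,\ell)\le r$.

Like the prize in [14], the budget must cover every outcome, including those that do not occur in equilibrium. A contest is *public* if it uses no signals. It is *anonymous* if it is public and permuting the finishing times permutes the payments. The winner-take-all race is anonymous.

**Equilibria.** A *type* is a pair $x=(i,\theta_i)$ that has positive probability $\pi(x)$. Thus $\sum_x\pi(x)=m$. A *belief* of $x$ is a joint distribution of the opponents' signals and paths, in which the signals have their true conditional distribution given $x$. Taking expected payments turns a belief into a schedule.

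An *equilibrium* assigns to each type a distribution over paths, supported on responses to the schedule that the opponents' independent play induces. Every schedule has a response, and being a response is a closed condition on the schedule. Hence equilibria exist by Kakutani's theorem. A contest is **safe** if, on every graph in $\mathcal G_n$, all agents take $O$ in every equilibrium.

**Rounds of reasoning.** Let $S_0(x)$ contain all $s$–$t$ paths. Let $S_d(x)$ contain the responses to those beliefs in which every opponent of type $y$ takes a path in $S_{d-1}(y)$. Beliefs may correlate the opponents' paths with each other and with the signals, as in interim correlated rationalizability [4]. By induction, these sets are nonempty, shrink with $d$, and contain every path used in equilibrium.

Type $x$ is *forced* in round $d$ if $S_d(x)=\{O\}$. A contest is **safe in $d$ rounds** if, on every graph in $\mathcal G_n$, all types are forced in round $d$. Such a contest is safe.

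### 1.3 Summary of Results

The table gives the infimum budget of a safe contest, divided by $\rho$. Asymptotics are for fixed $b$ and $n\to\infty$, uniformly in $m$ and $d$.

| Contests allowed | $m$ agents | Two agents |
|---|---|---|
| Anonymous (Theorem 1) | $(1+o(1))\max\{m,n\}$ | $\sim n$ |
| Public (Theorem 2) | $(1+o(1))\max\{m,n/m\}$ | $\sim n/2$ |
| Independent signals (Theorem 3) | $\Theta(m+\sqrt{n/m})$ | $\sim\sqrt{n/2}$ |
| Arbitrary signals (Theorem 4) | $m$ | $2$ |
| Arbitrary signals, safe in $d$ rounds (Theorem 5) | $\Theta(m+n^{1/d})$ | $\Theta(n^{1/d})$ |

So for a fixed number of agents, the constant prize of [14] cannot be made safe by any public rule, or by independent signals. It can be made safe with correlated signals, but then a constant budget needs $\Theta(\log n)$ rounds of reasoning.

The lower bounds in the first four rows do not rest on rare or mild failures. If the budget is a constant factor below the lower bound we prove, some graph with at most $3n$ vertices has an equilibrium in which the agents' expected average cost is $2^{\Omega(n)}$ times optimal.

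## 2 How an Agent Responds to a Schedule

Call $R(k)-R(k+1)$ the *drop* of the schedule $R$. We show that, in the worst case over graphs, the drop is all that matters. If $k=n$, then $O$ is the only path, so we assume $k<n$ throughout.

The drop under a belief is the expected value of
$$p_i(\theta,k,\ell_{-i})-p_i(\theta,k+1,\ell_{-i}).$$
We call this quantity the *realized drop*. By monotonicity it lies between $0$ and $p_i(\theta,k,\ell_{-i})\le r$.

### 2.1 Graphs with a Dominant Path

The first lemma is the calculation behind Theorem 2 of [14], with $b-1$ in place of $b$.

**Lemma 1.** *On any graph in $\mathcal G_n$, if the drop of $R$ exceeds $\rho$, then $O$ is the only response to $R$.*

*Proof.* Suppose the agent has followed $O$ to a vertex $u$, and let $c_u$ be the cost of the rest of $O$. The next edge of $O$ costs at most 1, so its perceived cost is at most $\rho+c_u-R(k)$. Any route that starts with another edge costs at least $c_u$ and finishes after time $k$, because $O$ is dominant. Its perceived cost is therefore at least $c_u-R(k+1)$, which is larger. ∎

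In particular, the winner-take-all race has an equilibrium on $O$ when $r>\rho m$.

### 2.2 The Delayed Fan

All our lower bounds use a variant of the fan of [9] whose exits are delayed so that they finish together. Fix $\gamma\in(1,b)$ and $1\le h\le n-2$. For $h\le k\le n-1$, the graph $G_k$ has four parts.

- A path $O$ from $s$ to $t$ with $k$ edges. Its first edge costs 1 and the rest cost 0.
- A path $T=(s,v_1,\dots,v_{n-1},t)$ with $n$ edges. Its last edge costs $\gamma^{h+1}$ and the rest cost 0.
- A path $(u_2,\dots,u_{k+1}=t)$ whose edges cost 0.
- For $1\le i\le h$, an *exit* $(v_i,u_{i+1})$ of cost $\gamma^i$.

The three paths share no vertices other than $s$ and $t$. Every route through an exit finishes at time $k+1$. So $O$ is dominant, $G_k\in\mathcal G_n$, and $G_k$ has at most $3n$ vertices. Put $\sigma=b-\gamma$.

**Lemma 2.** *Let $R$ be a schedule with values in $[0,r]$. On $G_k$:*

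*(a) Every response other than $O$ costs at least $\gamma^h$.*

*(b) If $O$ is a response, the drop is at least $\sigma$.*

*(c) If $r<\sigma\gamma^h$, every response is $O$ or $T$, and $T$ is a response whenever the drop is at most $\sigma$.*

*Proof.* At $s$, the first edge of $O$ has perceived cost $b-R(k)$. The first exit is both a cheapest and a quickest way to finish from $v_1$, so $(s,v_1)$ has perceived cost $\gamma-R(k+1)$. Hence the agent may start on $O$ exactly when the drop is at least $\sigma$, and may move to $v_1$ exactly when it is at most $\sigma$. This proves (b).

At $v_i$ with $i<h$, the exit has perceived cost $b\gamma^i-R(k+1)$. Moving on has perceived cost at most $\gamma^{i+1}-R(k+1)$, which is smaller. So an agent at $v_1$ continues to $v_h$, and this proves (a).

At $v_h$, the perceived cost of the exit exceeds that of staying on $T$ by
$$b\gamma^h-R(k+1)-\big(\gamma^{h+1}-R(n)\big)\ \ge\ \sigma\gamma^h-r.$$
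This proves (c). ∎

The agent will really finish at time $n$, and a contest can easily punish that. But when he makes the decision that matters, he believes he is choosing between times $k$ and $k+1$.

As a first consequence, consider any contest whose payments depend only on the signals and the order of finishing. Take $h=k=n-2$. If all opponents take $T$, finishing at $k$ or at $k+1$ gives the same order, so the drop is 0. Thus everyone taking $T$ is an equilibrium unless $r\ge\sigma\gamma^{n-2}$. The exponential barrier of [14] therefore holds for all such contests.

### 2.3 Two Limits on the Budget

From now on, fix $\varepsilon\in(0,1/4]$ and set
$$\gamma=1+\varepsilon\rho,\qquad \sigma=(1-\varepsilon)\rho,\qquad h=\lceil\varepsilon n\rceil,\qquad K=n-h,\qquad \beta=r/\sigma .$$
There are $K$ graphs $G_k$. When $n$ is large in terms of $b$ and $\varepsilon$, we have $K\ge(1-2\varepsilon)n$ and $\gamma^h>n$. In that case Lemma 2(c) applies whenever $\beta\le n$.

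Call a contest *trapped* if, on some $G_k$, it has an equilibrium in which the expected number of agents not taking $O$ is at least $\varepsilon m$. The expected average cost is then at least $\varepsilon\gamma^h=2^{\Omega(n)}$, while $c(O)=1$.

Let $R_x$ be the schedule of type $x$ when all opponents finish at time $n$, and let $\delta_x(k)=R_x(k)-R_x(k+1)$. Note that $R_x$ does not depend on the graph.

**Lemma 3.** *For every contest with budget $r$:*

*(a) In every equilibrium on $G_k$, the expected number of agents taking $O$ is at most $\beta$. Hence the contest is trapped if $\beta\le(1-\varepsilon)m$, and it is not safe if $r<\rho m$.*

*(b) Some $k\in\{h,\dots,n-1\}$ satisfies $\sum_x\pi(x)\delta_x(k)\le mr/K$.*

*Proof.* By Lemma 2(b), an agent who takes $O$ receives at least $\sigma$ in expectation. Total payments are at most $r$, which gives the first claim of (a). The second is immediate, and the third follows by letting $\varepsilon\to0$.

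For (b), the sum $\sum_{k=h}^{n-1}\delta_x(k)$ telescopes to at most $r$. Multiply by $\pi(x)$, sum over $x$, and average over $k$. ∎

We call the $k$ in part (b) the contest's *weak spot*.

## 3 Public Contests

Most of our upper bounds add deadlines to the race. Throughout, $\bar\rho$ is an arbitrary number greater than $\rho$, and $\mu_i=\min_{j\ne i}\ell_j$.

In a *deadline contest*, each type $x$ has a prize $\alpha_x\ge\bar\rho$ and *owns* a set of deadlines $D_x\subseteq\{1,\dots,n-1\}$. Agent $i$ of type $x$ is paid
$$\alpha_x\mathbf 1\{\ell_i\le\mu_i\}+\bar\rho\,\big|\{j\in D_x:\ \ell_i\le j<\mu_i\}\big|.$$
This rule is monotone. If several agents tie for first, each receives only his prize. A sole winner receives at most $\alpha_x+\bar\rho|D_x|$, and the others receive nothing.

**Lemma 4.** *In a deadline contest, on any graph in $\mathcal G_n$, type $x$ is forced*

*(a) in round 1, if it owns $k$;*

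*(b) in round $e+1$, if with conditional probability at least $\bar\rho/\alpha_x$ some opponent has a type that is forced in round $e$.*

*Proof.* Nobody can finish before time $k$, so $\mu_i\ge k$. The realized drop is $\alpha_x$ if $\mu_i=k$, and $\bar\rho\,\mathbf 1\{k\in D_x\}$ if $\mu_i>k$. In both (a) and (b) its expectation is at least $\bar\rho$, so Lemma 1 applies. ∎

### 3.1 Anonymous Rules

**Theorem 1.** *The infimum budget of a safe anonymous contest is $(1+o(1))\rho\max\{m,n\}$. For large $n$, every anonymous contest with $\beta\le K$ is trapped.*

*Proof.* Give every agent the prize $\bar\rho$ and all $n-1$ deadlines. The budget is $\bar\rho\max\{m,n\}$, and the contest is safe in one round.

Conversely, in an anonymous contest all agents have the same value of $\delta_x(k)$. At the weak spot, this value is at most $r/K\le\sigma$. By Lemma 2(c), everyone taking $T$ is an equilibrium. Combine this with Lemma 3(a) and let $\varepsilon\to0$. ∎

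### 3.2 Sharing Deadlines Among the Competitors

A designer who can treat agents differently needs only one of them to start the race properly.

**Theorem 2.** *The infimum budget of a safe public contest is $(1+o(1))\rho\max\{m,n/m\}$. For large $n$, every public contest with $\beta\le K/m$ is trapped.*

*Proof.* Give every agent the prize $\bar\rho$, and divide the deadlines evenly among the agents. The owner of $k$ is forced in round 1, and everyone else in round 2. The budget is at most $\bar\rho\max\{m,n/m+2\}$. The additive 2 is negligible because $\max\{m,n/m\}\ge\sqrt n$.

Conversely, in a public contest $\pi(x)=1$ for every type. At the weak spot, every $\delta_x(k)$ is therefore at most $mr/K\le\sigma$, and everyone taking $T$ is an equilibrium. Conclude as before. ∎

Section 3.3 of [14] observes that extra competitors do not change the per-agent cost of a good equilibrium. They do lower the cost of uniqueness. Even the *total* budget falls as agents are added, until $m$ is about $\sqrt n$.

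## 4 Extending the Model with Private Signals

With private signals, the owner of the right deadline need not be present. It is enough that the others think he might be.

### 4.1 Independent Signals

**Theorem 3.** *Let $r^*$ be the infimum budget of a safe contest with independent signals. Then*
$$(1-o(1))\,\rho\max\Big\{m,\sqrt{\tfrac{n}{2(m-1)}}\Big\}\ \le\ r^*\ \le\ \rho\Big(m+\sqrt{\tfrac n{m-1}}\Big).$$
*The lower bound is asymptotically exact if $m=o(n^{1/3})$ or $m=\omega(n^{1/3})$. For large $n$, every such contest with $\beta^2<K/(2(m-1))$ is trapped.*

*Proof.* **Upper bound.** Let $q=\lceil\sqrt{n/(m-1)}\rceil$. Agent 1 receives no signal, owns no deadlines and has prize $q\bar\rho$. Every other agent has prize $\bar\rho$ and receives an independent uniform signal in $\{1,\dots,q\}$. Divide the deadlines among these $(m-1)q$ types, at most $q$ to each.

The owner of $k$ is forced in round 1. It is present with probability $1/q$, so agent 1 is forced in round 2. Everyone is then forced in round 3. The budget is at most $\bar\rho(m-1+q)$, which gives the upper bound. This matches the lower bound when $m=\omega(n^{1/3})$. Appendix A gives a matching contest for $m=o(n^{1/3})$.

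**Lower bound.** Suppose $\beta^2<K/(2(m-1))$. By Lemma 3(a), we may assume $\beta>(1-\varepsilon)m$. Let $k$ be the weak spot and write $\delta_x=\delta_x(k)$.

We grow a set $A$ of types that might take $O$. Let $a_i$ be the total probability of agent $i$'s types in $A$, and let $a=\sum_i a_i$. Start with $A=\emptyset$. While some agent $i$ has a type $x\notin A$ with
$$\delta_x+r(a-a_i)>\sigma, \tag{1}$$
add $x$ to $A$.

We claim that $a$ stays below $a^*=m/((m-1)\beta)$. Consider the potential
$$\Phi=\sigma a-r\sum_{i<j}a_ia_j .$$
Its derivative in $a_i$ is $\sigma-r(a-a_i)$, which does not depend on $a_i$. Think of adding the mass of $x$ continuously. By (1), $\Phi$ then grows at rate less than $\delta_x$. Since all $\delta_x$ are nonnegative, at every moment
$$\Phi\le\sum_x\pi(x)\delta_x\le \frac{mr}K=\frac{\sigma m\beta}K .$$
On the other hand, $\sum_{i<j}a_ia_j\le\frac{m-1}{2m}a^2$. If $a$ ever equals $a^*$, then at that moment
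$$\Phi\ge\sigma a^*-r\,\frac{m-1}{2m}(a^*)^2=\frac{\sigma m}{2(m-1)\beta}.$$
These inequalities give $\beta^2\ge K/(2(m-1))$, a contradiction. So the final set $A$ satisfies
$$a<a^*<\frac1{1-\varepsilon}\le\frac43<(1-\varepsilon)m .$$

Now let all types outside $A$ take $T$. Kakutani's theorem gives mixed strategies for the types in $A$ that are supported on responses to the resulting profile.

Consider a type $x\notin A$ of agent $i$. By independence, the conditional probability that some opponent has a type in $A$ is at most $a-a_i$. Those signal profiles contribute at most $r(a-a_i)$ to the drop. In the remaining profiles all opponents finish at time $n$. Realized drops are nonnegative, so these profiles contribute at most $\delta_x$. Since (1) fails for $x$, its drop is at most $\sigma$, and $T$ is a response by Lemma 2(c).

We have found an equilibrium in which the expected number of agents taking $O$ is at most $a$, so the contest is trapped. Combine this with Lemma 3(a) and let $\varepsilon\to0$. ∎

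### 4.2 Correlated Signals

Correlation removes the dependence on $n$. In the email game, contagion runs along a chain from a known end. We do not know where it will start, so we close the chain into a cycle. A common prior cannot make every type on a cycle confident of facing its predecessor. It can do so for a sparse set of types, at a small cost to the rest, and those types will own the deadlines.

**Theorem 4.** *For all $n\ge3$ and $m\ge2$, the infimum budget of a safe contest is exactly $\rho m$.*

*Proof.* The lower bound is Lemma 3(a). For the upper bound, fix $\eta>0$ and an even $J$ with $(1+\eta)^{-(J-1)}\le\eta/2$.

The even elements of $\mathbb Z_{nJ}$ are signals for agent 1, and the odd elements are signals for agent 2. Draw $z\in\mathbb Z_{nJ}$ with probability proportional to $\omega_z=(1+\eta)^{(z-1)\bmod J}$. Send $z-1$ and $z$ to the agents they belong to. Call the holder of $z-1$ the *leader* and the holder of $z$ the *follower*. Agents are not told their roles.

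An agent who sees $z$ is the follower with probability $f_z=\omega_z/(\omega_z+\omega_{z+1})$. So $1/f_z=2+\eta$ if $J\nmid z$, and $1/f_z\le1+\eta/2$ if $J\mid z$. The payments are as follows.

- The leader receives nothing.
- The follower receives $\bar\rho/f_z$ if he finishes no later than the leader.
- If $z=jJ$ with $1\le j\le n-1$, the follower receives a further $\bar\rho/f_z$ if he finishes by time $j$.
- Each agent $i\ge3$ receives $\bar\rho$ if he finishes no later than agent 1.

This contest is monotone. The follower never receives more than $(2+\eta)\bar\rho$, so the budget is $(m+\eta)\bar\rho$.

The type with signal $kJ$ has drop at least $\bar\rho$ under every belief, so it is forced. Once signal $z-1$ is forced, signal $z$ has drop at least $f_z\cdot\bar\rho/f_z$ and is forced in the next round. Going around the cycle forces all types of agents 1 and 2, and one more round forces the other agents. Finally, let $\eta\to0$ and $\bar\rho\to\rho$. ∎

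By Lemma 3(a), no contest with budget below $\rho m$ has even one equilibrium on $O$ in every graph of $\mathcal G_n$. With correlated signals, uniqueness thus costs no more than existence.

## 5 Limiting the Depth of Reasoning

The last contest asks for a long chain of reasoning from agents who fail to predict their own next step. We now determine the budget when that chain must be short.

**Theorem 5.** *Let $n$ be sufficiently large in terms of $b$. For all $m\ge2$ and $d\ge1$, the infimum budget $r_d^*$ of a contest that is safe in $d$ rounds satisfies*
$$\rho\max\{m,\ n^{1/d}/6\}\ \le\ r_d^*\ \le\ \rho\,(2m+6n^{1/d}).$$

*Proof.* **Lower bound.** Take $\varepsilon=1/4$, so that $K\ge n/2$, and consider a contest that is safe in $d$ rounds. Lemma 3(a) gives $r\ge\rho m$, and so $\beta\ge2$. We may assume $\beta\le n$, since otherwise the bound is immediate.

Work on $G_k$, where $k$ is the weak spot. Let $W_e$ be the set of types $x$ with $T\notin S_e(x)$, and let $N_e=\sum_{x\in W_e}\pi(x)$. The sets $W_e$ grow with $e$, and $N_0=0$ and $N_d=m$. By Lemma 2(c), every $x\in W_e$ has $S_e(x)=\{O\}$.

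Fix $e\ge1$, and let $E$ be the event that some agent's type is in $W_{e-1}$. Then $\Pr[E]\le N_{e-1}$. Consider the following joint play:

- On $E$, the types in $W_e$ take $O$ and all other types take $T$.
- Off $E$, everyone takes $T$.

Every agent's path lies in $S_{e-1}$ of his type. On $E$ this holds because $S_e\subseteq S_{e-1}$, and off $E$ it holds because no type is in $W_{e-1}$. So this play gives each type a belief that is allowed in round $e$. Let $p_i^*(\theta)$ be agent $i$'s payment under it.

Take a type $x\in W_e$ of agent $i$. Since $T\notin S_e(x)$, its drop under this belief exceeds $\sigma$, by Lemma 2(c). The profiles off $E$ contribute at most $\delta_x(k)$ to the drop. On $E$, the play has agent $i$ finish at time $k$, so his realized drop is at most $p_i^*$. Hence
$$\sigma<\delta_x(k)+\mathbb E[\mathbf 1_E\,p_i^*\mid x].$$
Multiply by $\pi(x)$ and sum over $x\in W_e$. The payments $p_i^*$ belong to a single outcome, so they sum to at most $r$. We obtain
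$$\sigma N_e\le \frac{mr}{K}+r\Pr[E],\qquad\text{and so}\qquad N_e\le\beta\Big(\frac mK+N_{e-1}\Big).$$
Therefore
$$m=N_d\le\frac mK(\beta+\dots+\beta^d)\le\frac{2m\beta^d}{K}.$$
It follows that $\beta\ge(n/4)^{1/d}\ge n^{1/d}/4$, and $r=\frac34\rho\beta\ge\rho n^{1/d}/6$.

**Upper bound.** For $d=1$, use the contest of Theorem 1. For $d\ge2$, we arrange the types as in a de Bruijn graph [3]. Let
$$M=\lfloor m/2\rfloor,\qquad q=\lceil n^{1/d}/M\rceil,\qquad \Sigma=\mathbb Z_M\times\mathbb Z_q .$$
Signals are words in $\Sigma^{d-1}$. The *checksum* of a word is the sum in $\mathbb Z_M$ of the first coordinates of its letters. Form two teams of $M$ agents, each indexed by $\mathbb Z_M$.

Draw, uniformly and independently, one team to be the *front*, a word $z\in\Sigma^{d-2}$, and $y,y'\in\mathbb Z_q$.

- Front agent $j$ receives the unique word of the form $(\cdot,y)z$ with checksum $j$.
- Agent $j$ of the other team receives the unique word of the form $z(\cdot,y')$ with checksum $j$.

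In either role, agent $j$'s signal is uniform among the words with checksum $j$. So each word is the signal of exactly one type in each team. Given his signal, an agent is in the back team with probability $1/2$, and in that case $y$ is uniform. This gives the property we need:

(∗) If an agent holds the word $z\xi'$, then for each letter $\xi$, with conditional probability at least $1/(2q)$ some member of the other team holds $\xi z$.

Use the deadline contest in which every prize is $2q\bar\rho$. There are $(Mq)^{d-1}\ge n^{1-1/d}$ words, so we can divide the deadlines among the words with at most $\lceil n^{1/d}\rceil$ to each. A type owns the deadlines of its word. If $m$ is odd, the extra agent gets a copy of one team member's signal, prize and deadlines, and (∗) holds for him too.

Let $w$ be the word that owns $k$. We claim that, for $1\le e\le d$, every type whose word begins with the last $d-e$ letters of $w$ is forced in round $e$. For $e=1$ this is Lemma 4(a).

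Suppose the claim holds for some $e<d$, and let $z\xi'$ begin with the last $d-e-1$ letters of $w$. Then so does $z$. Let $\xi$ be the letter of $w$ just before those letters. The word $\xi z$ begins with the last $d-e$ letters of $w$, so its holders are forced in round $e$. By (∗) and Lemma 4(b), the holders of $z\xi'$ are forced in round $e+1$. For $e=d$ the claim covers every type.

Since $m\le3M$, the budget is at most
$$\bar\rho\max\{2mq,\ 2q+\lceil n^{1/d}\rceil\}\le\bar\rho\,(2m+6n^{1/d}).\qquad∎$$

For fixed $m$, a constant budget therefore requires $\Omega(\log n)$ rounds, and $\lceil\log_2 n\rceil$ rounds suffice.

**Remark (paying the whole prize).** The race of [14] always pays out its prize in full, while our contests may leave money unspent. This affects only the constants. In each of our contests, including the one in Appendix A, an agent's payment never rises when an opponent finishes sooner. Define
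$$p_i'=p_i+\frac{r-\sum_{j\ne i}p_j}{m-1}.$$
These payments are nonnegative and monotone, and they always sum to $rm/(m-1)\le2r$. No realized drop is smaller than before, so the same proofs of safety apply. Up to a factor of 2, all our results therefore hold for contests that must spend their entire budget.

**Remark (unknown biases).** Lemma 1 uses only that the current bias lies in $[1,b]$. Our contests remain safe if the agents have different, private or changing biases in this range.

## 6 Conclusion

We asked how far the guarantee of [14] can be strengthened. Its prize is of the right order for creating a good equilibrium. Removing the bad equilibria with a monotone contest, on an unknown graph with a dominant path, can cost much more. The cost is governed by how the designer may distinguish the agents and by how deeply they reason.

Some questions remain. We have not found the leading constant for independent signals when $m=\Theta(n^{1/3})$, or the constant in Theorem 5. Our lower bounds also do not cover mechanisms that receive messages from the agents, such as deadlines that they choose before starting. Finally, we assumed a known upper bound on the bias. With the unbounded bias distributions of [14], some agents will procrastinate under any finite budget, and it would be interesting to know the best expected cost that can be guaranteed in every equilibrium.

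## Appendix A. The Sharp Constant for Independent Signals

We complete the proof of Theorem 3 by constructing, for $m=o(n^{1/3})$, a safe contest with budget $(1+o(1))\bar\rho\sqrt{n/(2(m-1))}$. The potential argument suggests the design. Each type should receive just enough deadline bonus to make up for the competitive pressure that it still lacks.

Let
$$J=\Big\lceil\sqrt{2n/(m-1)}\Big\rceil,\qquad \eta=\frac{m^2J}{n},\qquad \lambda=\frac{\bar\rho}{1-\eta},\qquad g(z)=\max\{0,\,1-z/J\}.$$
Then $\eta=o(1)$ and $m=o(J)$. Take $n$ large enough that $\eta<1$, which implies $4J<n$.

Signals are independent and uniform in $\mathbb Z_n$. Call an ordered pair $(i,i')$ of distinct agents *close* if $\theta_i-\theta_{i'}\in\{1,\dots,J\}$ modulo $n$. Every agent with $\ell_i\le\mu_i$ receives $\lambda$. There are two further payments.

- If no pair is close, each agent $i$ receives $\lambda\sum_{\ell_i\le j<\mu_i}g\big((\theta_i-j)\bmod n\big)$.
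- If $(i,i')$ is the only close pair and $\ell_i\le\mu_i$, agent $i$ receives $\lambda n/((m-1)J)$.

This contest is monotone, and at most one agent receives a further payment. Since $\sum_{z\ge0}g(z)=(J+1)/2$ and $n/((m-1)J)\le J/2$, the budget is at most $\lambda(m+(J+1)/2)$. This has the required size.

To prove safety, define the *rank* of a signal $y$ as $(y-k)\bmod n$. Suppose all types of rank less than $z$ are forced, and consider agent $i$ with a signal $y$ of rank $z$. All probabilities below are conditional on $\theta_i=y$.

Each ordered pair is close with probability $J/n$, so no pair is close with probability at least $1-\eta$. In that event the realized drop is $\lambda$ if $\mu_i=k$, and $\lambda g(z)$ otherwise. So this event contributes at least $(1-\eta)\lambda g(z)$ to the drop.

Next, fix $i'\ne i$ and $1\le j\le\min\{z,J\}$. With probability $1/n$ we have $\theta_{i'}=y-j$. Then $(i,i')$ is close, and $i'$ has rank $z-j$ and finishes at time $k$. The pair $(i',i)$ is not close, because $2J<n$. Every remaining pair involves a third agent and is still close with probability $J/n$. Thus, with probability at least $(1-\eta)/n$, we have $\theta_{i'}=y-j$ and $(i,i')$ is the only close pair. The realized drop is then at least $\lambda n/((m-1)J)$.

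These $(m-1)\min\{z,J\}$ events are disjoint from one another and from the event that no pair is close. The drop is therefore at least
$$(1-\eta)\lambda\Big(g(z)+\frac{\min\{z,J\}}{J}\Big)=(1-\eta)\lambda=\bar\rho .$$
By Lemma 1, all types of rank $z$ are forced in the next round. Induction from $z=0$ shows that the contest is safe. ∎
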